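# Local module identification with correlated noise and unknown model orders: the limits of blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A module in a dynamic network with correlated noise can be estimated consistently by adding predicted outputs and blocking inputs, provided that the model set contains the resulting dynamics. This paper determines how far that proviso can be relaxed. We consider Gaussian networks with stable, strictly proper modules, known topology and known noise correlation structure. The modules entering the output node of the target have finite impulse responses of known length. All other dynamics have unknown order, and their coefficients are only bounded in the $\ell_1$ norm with weight $(1+|\tau|)^\alpha$ at lag $\tau$. The answer depends on a graph condition: whether the input of the target has an instrument. If it has none, every estimator based on $N$ samples has a worst-case error of order at least $N^{-\min(2\alpha,1/2)}$ in every neighborhood of every network, even if all nodes are measured. For $\alpha=0$, uniform consistency is therefore impossible. The bound is attained, also under feedback, from the signals of any full input setup with valid blocking nodes in which the outputs that also serve as inputs are excited. For these setups the threshold for the rate $N^{-1/2}$ is exactly $\alpha=1/4$. If there is an instrument, $\alpha=0$ suffices near a generic network.

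## I. INTRODUCTION

Methods for estimating one module of a dynamic network deal with correlated disturbances in two ways. Two-stage and instrumental variable methods use signals that are uncorrelated with the disturbance on the output of the module [3], [6], [7]. Direct and Wiener filter methods measure additional nodes and filter out the confounding effect [4], [5]. Van den Hof, Ramaswamy, Dankers and Bottegal [1] developed the second approach into a signal selection procedure, which was extended in [2]. Direct confounding variables are treated by adding predicted outputs, and indirect ones by adding blocking nodes as predictor inputs.

The consistency and maximum likelihood theorems of [1] require that the model set contains the data generating system, $\mathcal S\in\mathcal M$. In the full input case this looks like a local requirement, since all in-neighbors of the outputs are measured. However, the filter on a blocking node results from eliminating the unmeasured nodes and factorizing the remaining noise spectrum. Its order depends on parts of the network that the user did not intend to model.

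In this paper we ask what can be guaranteed when these orders are unknown. For Gaussian networks with stable, strictly proper modules, and with finite impulse responses into the output node of the target, we obtain three results.

- If the input of the target has no instrument, the error is at least of order $N^{-\min(2\alpha,1/2)}$, where $\alpha$ is the assumed decay exponent. This holds for every topology, every choice of sensors and every estimator.
- A full input setup as in [1], with excitation on the nodes that are both input and output, suffices to attain this rate.
- With an instrument, the rate $N^{-1/2}$ is generically available under stability bounds alone.

Section II defines the setup and Section III reviews earlier work. The graph conditions are given in Section IV and the main results in Section V. Section VI contains examples and Section VII concludes. The proofs are in the appendices.

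## II. NETWORK AND IDENTIFICATION SETUP

We consider $L$ scalar node signals satisfying
$$w=G(q)w+v,\qquad T:=(I-G)^{-1},\qquad \Phi_w=T\Phi_vT^*,$$
where $q^{-1}$ is the delay operator and $v$ is a stationary zero-mean Gaussian process. Spectra are written as $\Phi_x(z)=\sum_\tau R_x(\tau)z^{-\tau}$, with $R_x(\tau)=\mathbb E\,x(t)x(t-\tau)^T$.

Two structures are known:

- a directed graph without self-loops, such that $G_{kl}=0$ unless there is an edge $l\to k$;
- a symmetric relation $\sim$, with $k\sim k$ for all $k$, such that $(\Phi_v)_{kl}=0$ unless $k\sim l$.

An external variable $r_k$ is represented by an *external node* $k'$, with $w_{k'}(t)=r_k(t+1)$. This node has no in-neighbors, is related by $\sim$ only to itself, and has the single known outgoing module $G_{kk'}=q^{-1}$. Node $k$ is then called *excited*.

The target is $G_{ji}$, where $i$ is not external. The set of in-neighbors of $j$ is $\mathcal N_j$. A network $\mathcal S=(G,\Phi_v)$ with the given structure is *admissible* if

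- $G$ is rational, stable and strictly proper, and $T$ is stable;
- $\Phi_v$ is rational, bounded and positive definite on the unit circle;
- $G_{jk}=\sum_{\tau=1}^{n_0}g_{jk}(\tau)q^{-\tau}$ for $k\in\mathcal N_j$, with $n_0$ known.

The aim is to estimate $\theta=(g_{ji}(1),\ldots,g_{ji}(n_0))$ from $N$ consecutive samples.

Let $|\cdot|$ denote the sum of the absolute entries of a vector or matrix. For $F=\sum_\tau F(\tau)z^{-\tau}$ and $\alpha\ge0$, define the submultiplicative norm
$$\|F\|_\alpha=\sum_\tau(1+|\tau|)^\alpha|F(\tau)|.$$
The class $\mathcal C_\alpha(K)$ consists of the admissible networks with
$$\|G\|_\alpha,\ \|T\|_\alpha,\ \|\Phi_v\|_\alpha<K,\qquad \Phi_v>I/K\ \text{ on the unit circle}.$$
The neighborhood $\mathcal U_\alpha(\mathcal S^0,\delta)$ consists of the admissible networks with
$$\|G-G^0\|_\alpha+\|\Phi_v-\Phi_v^0\|_\alpha<\delta.$$
Neither set bounds the orders of the noise or of the modules that do not enter $j$. The class $\mathcal C_\alpha(K)$ contains a neighborhood of each of its members. Throughout, $c$ and $C$ denote positive constants independent of $N$.

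## III. AVAILABLE RESULTS

The closest earlier results are the following.

- The direct methods [1], [2] and the recent subnetwork method [8] are shown to be consistent for a fixed system in a parametrized model set.
- Order selection can be avoided with kernels [9] or with high-order ARX models [10], [12]. The classical conditions for $\sqrt N$-asymptotics of an autoregression of order $n$ are that $n^3/N\to0$ and that the neglected coefficients have absolute sum $o(N^{-1/2})$ [11]. A bound in $\|\cdot\|_\alpha$ provides these for $\alpha>3/2$.
- Unrestricted lags make some time series problems ill-posed [13], [14]. For independent data, adjustment for a continuous covariate has no uniform guarantee without smoothness [15], [16].
- A smoothness threshold of $1/4$ is known for quadratic and related functionals of independent data [17], [18]. Polynomial expansion of an inverse covariance matrix, with unbiased estimation of each term, is used in [19].

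Our upper bound adapts the last idea to a single dependent record. To our knowledge, neither a graph criterion for uniform estimation of a module under unknown orders nor the optimal rate has been given before. An example shows the mechanism behind the lower bound.

*Example 1:* Let $e_1,e_2,e_3$ be independent unit white noises, and let
$$w_3=e_3,\qquad w_2=aq^{-M}w_3+e_2,\qquad w_1=gq^{-1}w_2+e_1+bq^{-M-1}e_3 .$$
For the target $G_{12}$, node $3$ blocks the confounding variable $e_3$. Take $g=-ab/(1+a^2)$. In a record of length $N\le M$ the three signals are independent and white, and their distribution does not change if $(a,g)$ is replaced by $(-a,-g)$. A bound in $\|\cdot\|_\alpha$ allows $a$ and $b$ of order $M^{-\alpha}$. With $M=N$, this leaves an ambiguity of order $N^{-2\alpha}$ in $g$.

This example uses a special network and an exact cancellation. We will show that the same ambiguity is present near every network without an instrument.

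## IV. CONCEPTS AND NOTATION

Paths are directed and may have length zero. Let $\mathcal V=\{s:s\sim j\}$, so that $j\in\mathcal V$. Let $\mathcal R$ be the set of nodes that can be reached from $\mathcal V$, and let $\mathcal I$ be its complement.

The set $\mathcal I$ contains all external nodes and all ancestors of its own members. Hence $w_{\mathcal I}$ is a filtered version of $v_{\mathcal I}$, and it is uncorrelated with $v_j$ at all lags.

*Definition 1 (instrument):* Node $k$ *has an instrument* if there are nodes $a$ and $b$ such that $a$ has a path to $k$, $a\sim b$, and $b\in\mathcal I$. □

If $k$ has no instrument, then $w_k$ is uncorrelated with $w_{\mathcal I}$ in every admissible network.

Next we express the setup of [1] in graph terms. Let $\mathcal Y\ni j$, $\mathcal A$ and $\mathcal B$ be disjoint sets of measured nodes: the predicted outputs, their remaining in-neighbors, and the blocking nodes. Let $\mathcal Z$ contain all other nodes.

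The set $\mathcal A^+$ consists of $\mathcal A$ and the nodes in $\mathcal Z$ that have a path to $\mathcal A$ with all intermediate nodes in $\mathcal Z$. The set $\mathcal B^+$ is defined likewise. Put $\mathcal Q=\mathcal Y$ if $j$ has an out-neighbor in $\mathcal Y$, and $\mathcal Q=\mathcal Y\setminus\{j\}$ otherwise. For the sets produced by Algorithm A of [1], $\mathcal Q$ consists of the nodes that are both input and output.

*Assumption 1 (full input setup):*

1. All in-neighbors of nodes in $\mathcal Y$ belong to $\mathcal Y\cup\mathcal A$.
2. There are no $a\in\mathcal A^+$ and $b\in\mathcal Y\cup\mathcal B^+$ with $a\sim b$.
3. There is no edge from $i$ or $j$ to $\mathcal B^+$.
4. Every node in $\mathcal Q$ is excited.

Items 1–3 express Assumption 1 and Property 1 of [1]. Item 4 takes the place of the spectral excitation condition of [1], and is void for a single output.

## V. MAIN RESULTS

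The lower bound does not require Assumption 1.

**Theorem 1.** Suppose that $i$ has no instrument. For every admissible $\mathcal S^0$, every $\delta>0$ and every $\alpha\ge0$, there is a $c>0$ such that, for all large $N$, every estimator based on all $L$ node signals satisfies
$$\sup_{\mathcal S\in\mathcal U_\alpha(\mathcal S^0,\delta)}\Pr\nolimits_{\mathcal S}\Big\{|\hat\theta_N-\theta|\ge cN^{-\min(2\alpha,1/2)}\Big\}\ge\frac13 .$$
If some node in $\mathcal V\setminus\{j\}$ has a path to $j$, the supremum may be restricted to networks in which the spectrum of $v_j$ has order at most $n_1$, for some $n_1$ independent of $N$.

*Proof:* See Appendix A. □

The last statement applies whenever a single-output setup needs a blocking node. In that situation the bound holds although the modules into $w_j$ and the disturbance on $w_j$ all have bounded order.

**Theorem 2.** Let Assumption 1 hold and let $\alpha>0$. There is an estimator that uses only $w_{\mathcal Y\cup\mathcal A\cup\mathcal B}$, and depends only on the structure, $n_0$, $\alpha$ and $K$, such that
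$$\sup_{\mathcal S\in\mathcal C_\alpha(K)}\big(\mathbb E|\hat\theta_N-\theta|^2\big)^{1/2}\le CN^{-\min(2\alpha,1/2)} .$$

*Proof:* See Appendix B. □

**Corollary 1.** Let Assumption 1 hold, let $i$ have no instrument, and let $\mathcal C_\alpha(K)$ be nonempty. For every $\alpha\ge0$, the minimax root mean square error over $\mathcal C_\alpha(K)$ is of exact order $N^{-\min(2\alpha,1/2)}$. This holds both with the selected signals and with all node signals.

*Proof:* Combine Theorems 1 and 2. For $\alpha=0$ the upper bound follows from the boundedness of $\theta$. □

To show that the graph condition in Theorem 1 cannot be weakened, we use the classical instrumental variable method. Let $\varphi(t)$ stack the signals $w_k(t-\tau)$, $1\le\tau\le n_0$, over all $k\in\mathcal N_j$ that have an instrument. Let $\psi_K(t)$ stack $w_{\mathcal I}(t-\tau)$ over $|\tau|\le K$, and put $M_K=\mathbb E\,\psi_K(t)\varphi(t)^T$.

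**Theorem 3.** Suppose that $i$ has an instrument.

1. There is an estimator whose root mean square error is at most $CN^{-1/2}$ for all networks in $\mathcal C_0(K)$ with $M_K^TM_K>I/K$.
2. The networks that satisfy these conditions for some $K$ form an open and dense subset of the admissible networks, in each of the norms $\|\cdot\|_\alpha$.

*Proof:* See Appendix C. □

Thus a generic network has a neighborhood in $\|\cdot\|_0$ on which the target can be estimated uniformly consistently if and only if $i$ has an instrument.

*Remark 1:* The two remedies of [1] behave differently. If the input of the target is made a predicted output, then item 4 of Assumption 1 supplies the instrument $r_i$, and Theorem 3 applies. Measuring a blocking node does not create an instrument.

*Remark 2:* Theorem 1 does not contradict consistency for a fixed system. It says that, for $\alpha=0$, no record length guarantees a small error over a neighborhood. Theorem 2 concerns the rate only. Its estimator is not the prediction error estimator of [1], and no claim is made about the optimal constant.

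## VI. EXAMPLES

For the structure of Example 1 we have $\mathcal V=\{1,3\}$ and $\mathcal I=\emptyset$. Assumption 1 holds with $\mathcal Y=\{1\}$, $\mathcal A=\{2\}$ and $\mathcal B=\{3\}$, so Corollary 1 applies. Exciting node 2 or node 3 moves the network to the situation of Theorem 3.

Long delays can also arise from the size of a network whose components all have low order. The choice of blocking node then matters.

*Example 2:* Consider nodes $s\to b\to i\to j$. Add a chain of $M$ nodes parallel to $s\to b$, and another parallel to $b\to i$, so that $L=2M+4$. Every module is a constant times $q^{-1}$. The only correlated disturbances are $v_s=e_s$ and $v_j=e_j+q^{-3}e_s$, where $e_s,e_j$ are independent unit white noises. Choose the gains and the other white disturbances so that
$$\begin{aligned}
w_b&=q^{-1}(1+q^{-M})e_s+n_b,\\
w_i&=\pm\tfrac15q^{-1}(1-3q^{-M})w_b+n_i,\\
w_j&=\mp\tfrac15q^{-1}w_i+v_j .
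\end{aligned}$$
Here $n_b$ and $n_i$ are the accumulated white noises, with variances $1$ and $1/25$. With $\mathcal Y=\{j\}$ and $\mathcal A=\{i\}$, both $\mathcal B=\{b\}$ and $\mathcal B=\{s\}$ satisfy Assumption 1.

The vector $(w_b(t-2),w_i(t-1),w_j(t))$ has nonzero covariances only at multiples of $M$. The signal $w_b$ has variance $3$ and covariance $1$ at lag $M$. It follows that $w_i$ has variance $1$, and that $w_i(t-1)$ is uncorrelated with both $w_b(t-2)$ and $w_j(t)$.

For $N\le M-2$ the record of $w_i$ is therefore independent of the other two records. The two networks differ, in distribution, only by the sign of $w_i$. With $\mathcal B=\{b\}$ they are thus indistinguishable for all $N\le L/2-4$, although their targets differ by $2/5$.

With $\mathcal B=\{s\}$ we can regress $w_j(t)$ on $w_i(t-1)$ and $w_s(t-3)$. The residual is $e_j$. The regressors are independent of $e_j$, have correlation $\pm1/5$, and have spectra bounded uniformly in $M$. The error is of order $N^{-1/2}$ in probability, uniformly in $L$.

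## VII. CONCLUSIONS

For the Gaussian, strictly proper networks considered here, the condition $\mathcal S\in\mathcal M$ in the full input setup can be replaced by a decay bound. The rate $N^{-1/2}$ is preserved for $\alpha\ge1/4$. When the input of the target has no instrument, this threshold cannot be lowered by another estimator or by more sensors, and stability bounds alone do not give uniform consistency. Direct feedthrough, non-Gaussian noise and the optimal constants have not been treated.

## APPENDIX A: PROOF OF THEOREM 1

We change the target and absorb the change in $v_j$. This creates noise correlations that the structure forbids. Each of them is then replaced by a pair of long delays, which are first treated as independent variables.

For $\rho>1$ and $\mu\ge2$, let $\mathcal W$ be the Banach algebra of series with real coefficients
$$f=\sum_{\tau\in\mathbb Z,\ n\in\mathbb Z^\kappa}f(\tau,n)z^{-\tau}\zeta_1^{n_1}\cdots\zeta_\kappa^{n_\kappa},\qquad 
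\|f\|_{\mathcal W}=\sum|f(\tau,n)|\rho^{|\tau|}\mu^{|n|}.$$
The operation $*$ reverses all exponents and transposes matrices. We write $\mathbf e_k$ for unit vectors and $E_{kl}=\mathbf e_k\mathbf e_l^T$.

**Lemma 1.** Let $\zeta$ be one of the variables $\zeta_l$, and let $\langle\cdot\rangle$ denote the constant term in $\zeta$. Let $G$ and $\Phi=\Phi^*$ be matrices over $\mathcal W$ that do not contain $\zeta$, and let $T=(I-G)^{-1}$. For nodes $p,s$ and $k\notin\{j,s\}$, and a number $a>0$, put
$$\begin{aligned}
f&=\Phi_{kj},\qquad x=\frac{f}{aT_{ps}},\qquad b=\frac{\zeta x}{1-\zeta xT_{pk}}\,\mathbf e_p^TT,\\
\Phi^\circ&=\Phi-fE_{kj}-f^*E_{jk}+a\zeta^{-1}E_{sj}+a\zeta E_{js},\\
y&=-\langle b\Phi^\circ b^*\rangle\big/\big(1+\langle b_kb_k^*\rangle\big).
\end{aligned}$$
Assume that these inverses exist and that $\|\zeta xT_{pk}\|_{\mathcal W}<1$. Then $G'=G+\zeta xE_{kp}$, $T'=(I-G')^{-1}$ and $\Phi'=\Phi^\circ+yE_{kk}$ satisfy
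$$\Phi'=\Phi'^*,\qquad\Phi'_{kj}=0,\qquad\langle T'\Phi'T'^*\rangle=T\Phi T^*.$$

*Proof:* The first two identities are immediate. From $I-G'=(I-\zeta xE_{kp}T)(I-G)$ we obtain $T'=TV$, with $V=I+\mathbf e_kb$.

The row $b$ contains only positive powers of $\zeta$, and its first coefficient is $x\mathbf e_p^TT$. The only negative power in $\Phi'$ is $a\zeta^{-1}E_{sj}$. Hence $\langle b\Phi'\rangle=axT_{ps}\mathbf e_j^T=f\mathbf e_j^T$, and
$$\langle V\Phi'V^*\rangle=\Phi+\big(y+y\langle b_kb_k^*\rangle+\langle b\Phi^\circ b^*\rangle\big)E_{kk}=\Phi .\qquad\square$$

We now prove the theorem in five steps.

*Step 1: reduction to two networks.* Consider two networks in a small fixed neighborhood, with node covariance functions $R$ and $\tilde R$. Put $d_N=\sum_{|\tau|<N}|R(\tau)-\tilde R(\tau)|$. The covariance matrices of the two records lie between $cI$ and $CI$, and differ by at most $\sqrt N d_N$ in Frobenius norm. The Kullback–Leibler divergence is therefore at most $CNd_N^2$.

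If $\sqrt Nd_N$ is small enough, Pinsker's inequality bounds the total variation distance by $1/3$. Under one of the two networks, any estimator then errs by at least half the distance between the targets, with probability at least $1/3$ [20, Ch. 2].

Adding $cN^{-1/2}q^{-1}$ to $G_{ji}^0$ gives the bound $N^{-1/2}$. It remains to construct two networks with $d_N=O(1/N)$ whose targets differ by at least $cN^{-2\alpha}$.

*Step 2: choice of the first network.* Write $\mathcal R\setminus\mathcal V=\{k_1,\ldots,k_\kappa\}$. For each $l$, choose a simple path from some $s_l\in\mathcal V$ to $k_l$, and let $p_l\to k_l$ be its last edge. This edge neither enters $j$ nor leaves an external node.

We may assume that $T^0_{p_ls_l}$ has no zeros on the unit circle. Indeed, $T_{p_ls_l}$ is a nonzero rational function of the module values, as is seen by retaining only the chosen path. Adding small generic multiples of $q^{-1}$ to the unknown modules makes it a nonzero function of $z$. Next multiply the coefficient at lag $\tau$ of each unknown module by $\lambda^\tau$. This replaces $T_{p_ls_l}(z)$ by $T_{p_ls_l}(z/\lambda)$, which has no zeros on the circle for all but finitely many $\lambda$ near $1$. Both changes can be made arbitrarily small in $\|\cdot\|_\alpha$. We rename the resulting network $\mathcal S^0$ and reduce $\delta$ accordingly.

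Fix $\rho>1$ such that $G^0$, $\Phi_v^0$, $T^0$ and all $1/T^0_{p_ls_l}$ belong to $\mathcal W$. Their norms do not depend on $\mu$. Put
$$J=\begin{cases}2+\lceil1/\alpha\rceil,&\alpha>0,\\2+\lceil\log_2N\rceil,&\alpha=0,\end{cases}\qquad M_l=2NJ^l,\qquad\mu=2(1+M_\kappa)^\alpha .$$
Then $\mu\le CN^\alpha$ and $\mu^{-J}\le1/N$. For a small $\gamma>0$, independent of $N$, let
$$a=\gamma/\mu,\qquad\epsilon=\gamma^2/\mu^2\ge c\gamma^2N^{-2\alpha}.$$

*Step 3: changing the target.* Define
$$G^{(0)}=G^0+\epsilon z^{-1}E_{ji},\qquad
\Phi^{(0)}=(I-\epsilon z^{-1}E_{ji}T^0)\,\Phi_v^0\,(I-\epsilon z^{-1}E_{ji}T^0)^*.$$
This pair has node spectrum $\Phi_w^0$. The matrix $\Phi^{(0)}$ differs from $\Phi_v^0$ only in row and column $j$. For $k\notin\mathcal V$,
$$\Phi^{(0)}_{kj}=-\epsilon z\sum_u(\Phi_v^0)_{ku}(T^0_{iu})^* .$$
This vanishes for $k\in\mathcal I$, because $i$ has no instrument. The only forbidden entries are therefore $(k_l,j)$ and $(j,k_l)$, and their norms are at most $C\epsilon$.

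Apply Lemma 1 successively for $l=1,\ldots,\kappa$, with $(k,p,s,\zeta)=(k_l,p_l,s_l,\zeta_l)$, and call the results $(G^{(l)},\Phi^{(l)})$. Each application removes one forbidden pair of entries. Otherwise it changes only the permitted entries $(s_l,j)$, $(j,s_l)$ and $(k_l,k_l)$ of $\Phi$, and the permitted module $G_{k_lp_l}$.

We check the hypotheses by induction. Suppose that the current pair is within $C\gamma$ of $(G^0,\Phi_v^0)$ in $\mathcal W$. For small $\gamma$, Neumann series give bounded inverses $T$ and $1/T_{ps}$. Hence
$$\|a\zeta^{\pm1}\|_{\mathcal W}=\gamma,\qquad\|\zeta x\|_{\mathcal W}\le C\mu\epsilon/a=C\gamma .$$
The remaining inverses then exist, with $\|b\|_{\mathcal W}\le C\gamma$ and $\|y\|_{\mathcal W}\le C\gamma^2$. The next pair is again within $C\gamma$, with a larger constant. There are only $\kappa$ steps, and no constant depends on $\mu$.

The final pair has the prescribed structure. Its node spectrum $\Psi$ satisfies $\|\Psi\|_{\mathcal W}\le C$, and the part of $\Psi$ with $n=0$ equals $\Phi_w^0$.

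*Step 4: choice of the second network.* Let $\Phi^\flat$ be $\Phi^{(0)}$ with its forbidden entries set to zero. In $G^{(\kappa)}-G^{(0)}$ and $\Phi^{(\kappa)}-\Phi^\flat$, retain the terms with $|\tau|<N$ and $|n|<J$, and substitute $\zeta_l=z^{-M_l}$. Add the results to $G^{(0)}$ and $\Phi^\flat$. This gives a rational pair $(\tilde G,\tilde\Phi_v)$ with the prescribed structure and with $\tilde\Phi_v=\tilde\Phi_v^*$.

A module term created in application $l$ has $n_l=1$ and contains no later variable. If it is retained, its delay is at least
$$-N+2N\big(J^l-(J-2)J^{l-1}\big)>0 .$$
So $\tilde G$ is stable and strictly proper. Moreover,
$$\Big(1+\Big|\tau+\sum_ln_lM_l\Big|\Big)^\alpha\le(1+|\tau|)^\alpha(1+M_\kappa)^{\alpha|n|}\le C\rho^{|\tau|}\mu^{|n|}.$$
The pair is therefore within $C\gamma$ of $\mathcal S^0$ in $\|\cdot\|_\alpha$. For small $\gamma$, the matrix $(I-\tilde G)^{-1}$ is stable, $\tilde\Phi_v$ is positive definite, and the pair belongs to $\mathcal U_\alpha(\mathcal S^0,\delta)$. Row $j$ of $\tilde G$ equals that of $G^{(0)}$, so the target has changed by $\epsilon$.

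*Step 5: comparison of the records.* Let $\eta=\rho^{-N}+\mu^{-J}=O(1/N)$. In any element of $\mathcal W$ of bounded norm, the terms with $|\tau|\ge N$ or $|n|\ge J$ have absolute sum at most $C\eta$. Substitution preserves products and $*$, and does not increase absolute sums. Since all inverses involved are bounded, $\tilde\Phi_w$ is within $C\eta$ of the substituted $\Psi$ in $\|\cdot\|_0$.

If $0<|n|<J$, then $\sum_ln_lJ^l\ne0$, because the first nonzero $n_l$ is not divisible by $J$. If also $|\tau|<N$, the corresponding term of $\Psi$ is moved to a lag of magnitude greater than $N$. At lags below $N$, the substituted $\Psi$ thus agrees with $\Phi_w^0$ up to an absolute sum $C\eta$. This gives $d_N=O(1/N)$, as required.

Finally, if a node in $\mathcal V\setminus\{j\}$ has a path to $j$, all $s_l$ can be chosen different from $j$. Then $(\tilde\Phi_v)_{jj}=\Phi^{(0)}_{jj}$, whose order is bounded independently of $N$. □

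## APPENDIX B: PROOF OF THEOREM 2

For a stationary process $x$, write its innovation as $P(q)x$, with $P=\sum_{h\ge0}P(h)q^{-h}$ and $P(0)=I$. We first express the target in finitely many coefficients of $P$, and then estimate those coefficients. The first step is a form of the module invariance result of [1], for which we give a direct proof.

**Proposition 1.** Let Assumption 1 hold and let $x=w_{\mathcal Y\cup\mathcal A\cup\mathcal B}$. Then $\theta$ is a polynomial function of $P(1),\ldots,P(n_0+1)$. This function is the same for all admissible networks.

*Proof:* Fix $y\in\mathcal Y$. The innovation of $x_y$ has the smallest variance among the signals $c(q)x$ with $c$ causal, square summable and $c(0)=\mathbf e_y^T$. Since $G$ and $T$ are stable, these are exactly the signals $\omega(q)v$ with $\omega$ causal, square summable, and
$$\omega(0)=\mathbf e_y^T,\qquad\omega_u=\sum_k\omega_kG_{ku}\quad\text{for all }u\in\mathcal Z.\tag{1}$$
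By item 1, nodes in $\mathcal Z\setminus(\mathcal A^+\cup\mathcal B^+)$ have no path to a measured node. So $\omega$ vanishes on them.

Let $\omega'$ be $\omega$ with its entries on $\mathcal A^+$ set to zero. By item 2, $\mathcal A^+$ and $\mathcal B^+$ are disjoint. A node in $\mathcal Z\cap\mathcal B^+$ therefore has no out-neighbor in $\mathcal A^+$. A node in $\mathcal Z\setminus\mathcal B^+$ has no out-neighbor in $\mathcal Y\cup\mathcal B^+$. Hence $\omega'$ also satisfies (1). By item 2, $\omega'v$ and $(\omega-\omega')v$ are uncorrelated. Since $\Phi_v>0$, the minimizer satisfies $\omega=\omega'$.

Stack the minimizers for $y\in\mathcal Y$ in a matrix $\Omega$. It is supported on the columns $\mathcal Y\cup\mathcal B^+$, and $W=\Omega_{\mathcal Y\mathcal Y}$ is monic. For a measured node $u$, the column $P_{\mathcal Yu}$ is column $u$ of $\Omega(I-G)$.

Let $u$ be $i$, $j$, or the external node of a node in $\mathcal Q$. These nodes belong to $\mathcal Y\cup\mathcal A$. Column $u$ of $I-G$ vanishes on $\mathcal B^+$, by item 3 and the definition of external nodes. Thus
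$$P_{\mathcal Yu}=W(I-G)_{\mathcal Yu}.$$
For $k\in\mathcal Q$ this gives $W\mathbf e_k=-qP_{\mathcal Yk'}$. If $j\notin\mathcal Q$, it gives $W\mathbf e_j=P_{\mathcal Yj}$. All columns of $W$ can therefore be read from $P$, and
$$G_{ji}=-\mathbf e_j^TW^{-1}P_{\mathcal Yi}$$
as formal power series in $q^{-1}$. Since $W$ is monic, the claim follows. □

Below, a smooth function of quantities in a known compact set is always applied to their estimates through a bounded Lipschitz extension. This preserves the order of the root mean square error.

**Proposition 2.** Fix $\alpha>0$, $K$, $\nu$ and $h$. Consider the $\nu$-dimensional stationary zero-mean Gaussian processes with $\|\Phi_x\|_\alpha\le K$ and $\Phi_x\ge I/K$. Uniformly over this class, $P(h)$ can be estimated with root mean square error $O(N^{-1/2}+N^{-2\alpha})$.

*Proof:* Put $\vartheta=1/(36\nu)$ and $\epsilon=\vartheta/3$. It suffices to treat large $N$.

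*Step 1: prewhitening.* A positive definite spectrum with $\|\Phi\|_0<\infty$ has a factorization $\Phi=HH^*$ in which $H$ and $H^{-1}$ are causal and absolutely summable [21]. Truncating $H^{-1}$ gives a causal finite impulse response filter $F$, with a causal stable inverse, such that $\|F\Phi F^*-I\|_0<\epsilon/3$.

Since $\alpha>0$, the class is compact in $\|\cdot\|_0$. A finite list of such filters therefore contains a suitable one for each member of the class. For every filter in the list, $\|F\Phi_xF^*-I\|_0$ is within $\epsilon/6$ of its sum over a fixed finite set of lags. By Chebyshev's inequality, sample covariances estimate this sum within $\epsilon/6$, except with probability $O(1/N)$.

Select the filter with the smallest estimate. Outside the exceptional event it satisfies $\|F\Phi_xF^*-I\|_0\le\epsilon$. The final mean square error is thus at most $O(1/N)$ plus the sum of the mean square errors for the filters with this property.

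Fix such a filter and put $y=Fx$, discarding a bounded number of initial samples. Then $P_x=F(0)^{-1}P_yF$. The sequence $D(\tau)=R_y(\tau)-\delta_{\tau0}I$ satisfies
$$\sum_\tau|D(\tau)|\le\epsilon,\qquad\sum_{|\tau|\ge u}|D(\tau)|\le Cu^{-\alpha}.\tag{2}$$

*Step 2: the estimator.* Let $\Gamma$ be the covariance operator of $(y(0),y(-1),\ldots)$. The normal equations give $P_y(h)=[(\Gamma^{-1})_{00}]^{-1}(\Gamma^{-1})_{0h}$. It is enough to estimate $(\Gamma^{-1})_{0h}$ for each fixed $h\ge0$. Its Neumann series is
$$(\Gamma^{-1})_{0h}=\delta_{h0}I+\sum_{d\ge1}(-1)^dS_d,\qquad S_d=\sum_{\tau\in\mathcal T_d}D(\tau_1)\cdots D(\tau_d),$$
where $\mathcal T_d$ contains the $\tau\in\mathbb Z^d$ with nonnegative partial sums and total sum $h$. The terms with $d>\log_2N$ contribute $O(1/N)$ and are dropped.

For each remaining $d$, put $m=\lfloor N/(4d)\rfloor$ and $n=\lfloor\vartheta^2m\rfloor$. Choose $d$ windows of $3m$ samples, separated by gaps of $m$ samples. Let $I_l$ be the middle third of window $l$, and define
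$$\hat D_l(\tau)=\frac1m\sum_{t\in I_l}y(t)y(t-\tau)^T-\delta_{\tau0}I,\qquad
\hat S_d=\sum_{\substack{\tau\in\mathcal T_d\\ \max_l|\tau_l|\le n}}\hat D_1(\tau_1)\cdots\hat D_d(\tau_d).$$
The estimator replaces $S_d$ by $\hat S_d$ in the series.

Let $S_{d,n}$ be $S_d$ restricted to $\max_l|\tau_l|\le n$. For large $N$ we have $n\ge2h$. Because the lags sum to $h$, every omitted term has *two* lags of magnitude at least $n/(2d)$. By (2),
$$|S_d-S_{d,n}|\le Cd^2\epsilon^{d-2}(d/n)^{2\alpha}.$$
Since $n\ge cN/d$, the sum of these errors over $d$ is $O(N^{-2\alpha})$.

*Step 3: expansion of $\hat S_d$.* The windows are dependent, and we account for this exactly. Index the scalar samples by $u=(\text{time},\text{channel})$, and write their covariance matrix as $\Sigma=I+\Delta$. An entry of $\hat S_d$ has the form
$$\sum_{u_1,\ldots,u_{2d}}A(u_1,\ldots,u_{2d})\prod_{l=1}^d\big(y_{u_{2l-1}}y_{u_{2l}}-\delta_{u_{2l-1}u_{2l}}\big),$$
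where $A$ takes the values $0$ and $m^{-d}$. On the support of $A$, slots $2l-1$ and $2l$ lie in window $l$, their times differ by at most $n$, and these differences sum to $h$.

The product is the Wick product for covariance $I$; see [22, Ch. 3] for Wick products. We convert it to Wick products for covariance $\Sigma$ by comparing coefficients in
$$e^{\lambda^Ty-\lambda^T\lambda/2}=e^{\lambda^Ty-\lambda^T\Sigma\lambda/2}\,e^{\lambda^T\Delta\lambda/2}.$$
The entry becomes $\sum_\pi Z_\pi$, where $\pi$ runs over the partial pairings of the $2d$ slots. Here $Z_\pi$ is the Wick polynomial in the unpaired slots with coefficient array $A_\pi$. This array is obtained by multiplying $A$ by $\Delta_{u_au_b}$ for each pair $\{a,b\}\in\pi$ and summing over the paired indices.

Suppose that $\pi$ has $k_0$ pairs within windows, $k_1$ pairs across windows, $p$ unpaired slots, and $f$ windows in which both slots are unpaired. Put $\eta=Cm^{-\alpha}$, with $C$ as in (2). The sum of $|\Delta_{u_au_b}|$ over the indices of a pair is at most $3m\epsilon$ within a window, and at most $3m\eta$ across windows. With $\beta=\vartheta^{k_0}(3\eta)^{k_1}$, this gives
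$$\max|A_\pi|\le m^{-p/2}\beta.\tag{3}$$
Since $k_0+f\ge d-2k_1$,
$$\beta\vartheta^f\le\vartheta^d(3\eta/\vartheta^2)^{k_1}.\tag{4}$$
There are at most $2^d(2d^2)^{k_1}$ pairings with a given $k_1$. Put $\chi=6d^2\eta/\vartheta^2$. For large $N$ we have $\chi\le1/2$ for all $d\le\log_2N$.

*Step 4: bias.* Only complete pairings have a nonzero mean. The one with $k_1=0$ gives the entry of $S_{d,n}$. Every other complete pairing has $k_1\ge2$. By (3) and (4), these contribute at most $2(2\vartheta)^d\chi^2$ in total. Since $\chi^2\le Cd^4(d/N)^{2\alpha}$, the sum over $d$ is $O(N^{-2\alpha})$.

*Step 5: variance.* Let $p>0$ and fix the paired indices. The number of choices of the unpaired indices in the support of $A$ is at most
$$\nu^p(3m)^{p-1}(n/m)^{f-1}\le(3\nu m)^p\vartheta^{2f}/n .$$
Indeed, the constraint on the sum of the lags determines one unpaired time. If $f\ge1$, take that time in a fully unpaired window. Each of the other $f-1$ such windows allows at most $3m(2n+1)\le(3m)^2n/m$ pairs of times.

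As in (3), the absolute sum of $A_\pi$ is then at most $m^{-p/2}\beta(3\nu m)^p\vartheta^{2f}/n$. Multiplying by (3) bounds its squared Euclidean norm:
$$\|A_\pi\|_2^2\le(3\nu)^p\beta^2\vartheta^{2f}/n .$$

Let $\bar A_\pi$ be the symmetrization of $A_\pi$. The second moment of a Wick polynomial satisfies
$$\mathbb EZ_\pi^2=p!\,\langle\bar A_\pi,\Sigma^{\otimes p}\bar A_\pi\rangle\le\|\Sigma\|^p\sum_\sigma\langle A_\pi,\sigma A_\pi\rangle,$$
where $\sigma$ runs over the permutations of the unpaired slots. Only permutations that keep every slot in its window contribute, and there are at most $2^d$ of them. As $\|\Sigma\|\le2$ and $p\le2d$,
$$(\mathbb EZ_\pi^2)^{1/2}\le(9\nu)^d\beta\vartheta^fn^{-1/2}.$$

Sum this over $\pi$, using (4). The standard deviation of each entry of $\hat S_d$ is at most
$$2(18\nu\vartheta)^dn^{-1/2}=2^{1-d}n^{-1/2}.$$
The sum over $d$ is $O(N^{-1/2})$. Together with Steps 2 and 4, this proves the proposition. □

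On $\mathcal C_\alpha(K)$ the measured process satisfies $\|\Phi_x\|_\alpha\le K^3$ and $\Phi_x\ge K^{-1}(1+K)^{-2}I$. Theorem 2 now follows from Propositions 1 and 2. □

## APPENDIX C: PROOF OF THEOREM 3

*Part 1.* Let $\bar\theta$ contain the coefficients that multiply $\varphi(t)$ in the equation for $w_j$. It includes $\theta$. The other in-neighbors of $j$, as well as $v_j$, are uncorrelated with $w_{\mathcal I}$. Hence
$$\bar\theta=(M_K^TM_K)^{-1}M_K^T\,\mathbb E\,\psi_K(t)w_j(t).$$
On the stated class this is a Lipschitz function of finitely many covariances. Their sample versions have variance $O(1/N)$, uniformly, because $w$ is Gaussian and $\|\Phi_w\|_0\le K^3$.

*Part 2.* Openness follows from the continuity of $M_K$. Let $\mathcal P$ be the set of nodes that have an instrument. The conditions hold for some $K$ exactly when the row functions
$$z^{-\tau}\Phi_{w_kw_{\mathcal I}}(z),\qquad k\in\mathcal N_j\cap\mathcal P,\quad1\le\tau\le n_0,\tag{5}$$
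are linearly independent. We first construct one network with this property.

Let $\mathcal P_0=\{a:a\sim b\text{ for some }b\in\mathcal I\}$. Link each $k\in\mathcal P\setminus\mathcal I$ to one predecessor, by the first applicable rule:

- if $k$ is excited, use the edge from its external node;
- if $k\in\mathcal P_0$, use a noise correlation with a node in $\mathcal I$;
- otherwise, use the last edge of a shortest path from $\mathcal P_0$ to $k$.

The links form a forest with roots in $\mathcal I$. Call a link *short* if it leaves an external node or enters $j$, and give it delay $1$. Call the other links *long*, and give them distinct delays of the form $(n_0+2)2^e$, $e\ge0$.

Let $\mathcal S^1$ have unit white disturbances. A module link with delay $d$ carries $q^{-d}$, and a noise link carries the cross-spectrum $cz^{-d}$, with $c$ small. All other unknown modules and cross-spectra are zero.

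Let $d_k$ be the total delay from the root to $k$. For $k,l\in\mathcal N_j\cap\mathcal P$, the cross-spectrum of $w_k$ with the root signal of $l$ is a nonzero multiple of $z^{-d_k}$ if $k$ and $l$ have the same root. Otherwise it is zero.

Distinct in-neighbors of $j$ in one tree have different sets of long links on their paths. Indeed, at most one of them has no long link, and the path to each of the others ends in one. Every path has at most two short links, so their delays differ by at least $n_0$. The functions (5) are therefore independent for $\mathcal S^1$.

This independence is witnessed by a nonzero determinant formed from values of (5) at finitely many points of the unit circle. For any admissible $\mathcal S^0$, the same determinant for $(1-\lambda)\mathcal S^0+\lambda\mathcal S^1$ is a rational function of the real variable $\lambda$. It is nonzero at $\lambda=1$, and hence at all sufficiently small $\lambda>0$. These networks are admissible and converge to $\mathcal S^0$, which proves density. □

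## REFERENCES

[1] P. M. J. Van den Hof, K. R. Ramaswamy, A. G. Dankers and G. Bottegal, "Local module identification in dynamic networks with correlated noise: the full input case," arXiv:1809.07502, 2018.

[2] K. R. Ramaswamy and P. M. J. Van den Hof, "A local direct method for module identification in dynamic networks with correlated noise," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[3] P. M. J. Van den Hof, A. G. Dankers, P. S. C. Heuberger and X. Bombois, "Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates," *Automatica*, vol. 49, 2013.

[4] A. G. Dankers, P. M. J. Van den Hof, D. Materassi and H. H. M. Weerts, "Conditions for handling confounding variables in dynamic networks," *Proc. IFAC World Congress*, 2017.

[5] D. Materassi and M. V. Salapaka, "Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach," *IEEE Trans. Automat. Control*, vol. 65, 2020.

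[6] A. G. Dankers, P. M. J. Van den Hof, X. Bombois and P. S. C. Heuberger, "Errors-in-variables identification in dynamic networks: consistency results for an instrumental variable approach," *Automatica*, vol. 62, 2015.

[7] N. Thams, R. Søndergaard, S. Weichwald and J. Peters, "Identifying causal effects using instrumental time series: nuisance IV and correcting for the past," arXiv:2203.06056, 2022.

[8] J. V. G. da Mata, A. Hansson and M. S. Andersen, "Prediction error method for identification of subnetworks of dynamical systems," arXiv:2610.06554, 2026.

[9] K. R. Ramaswamy, G. Bottegal and P. M. J. Van den Hof, "Learning linear modules in a dynamic network using regularized kernel-based methods," *Automatica*, vol. 129, 2021.

[10] S. J. M. Fonken, K. R. Ramaswamy and P. M. J. Van den Hof, "A scalable multi-step least squares method for network identification with unknown disturbance topology," *Automatica*, vol. 141, 2022.

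[11] R. Lewis and G. C. Reinsel, "Prediction of multivariate time series by autoregressive model fitting," *J. Multivariate Anal.*, vol. 16, 1985.

[12] L. Ljung and B. Wahlberg, "Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra," *Adv. Appl. Probab.*, vol. 24, 1992.

[13] C. A. Sims, "The role of approximate prior restrictions in distributed lag estimation," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

[14] B. M. Pötscher, "Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters," *Econometrica*, vol. 70, 2002.

[15] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Stat. Med.*, vol. 16, 1997.

[16] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, 2020.

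[17] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Stat.*, vol. 3, 2009.

[19] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *Proc. NeurIPS*, 2018.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] I. C. Gohberg and M. G. Krein, "Systems of integral equations on a half line with kernels depending on the difference of arguments," *Amer. Math. Soc. Transl. (2)*, vol. 14, 1960.

[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
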